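# Worst-Case Statistical Error of the Random-State Method for Spin-1/2 Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hams and De Raedt showed that $S$ random states estimate the trace of a $D\times D$ matrix with relative error $(SD)^{-1/2}$ times a model-dependent prefactor. We determine the worst case for the partition function of $L$ spins 1/2 ($D=2^L$). The interactions are arbitrary, except that the terms involving any one spin sum to an operator of norm at most $a$. We prove that independent spins have the smallest entropy and the largest error at every size and inverse temperature $\beta$. For fixed $\beta a>0$ and large $L$ this error is $S^{-1/2}D^{-\gamma}$, with $\gamma=\frac12\log_2(1+1/\cosh2\beta a)$. For large $L$ and subexponential $S$, no linear estimator built from $S$ states chosen independently of the Hamiltonian can lower the worst-case error by more than a factor $11L^2$. If $\cosh 2\beta a>4$, it cannot even improve the leading constant. We also find the worst-case errors of the random-state method for the energy and specific heat, up to constant factors.

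## I. Introduction

Thermal averages of a quantum many-body system are traces over a Hilbert space whose dimension $D$ grows exponentially with the number of particles. When diagonalization is out of reach, a common remedy is to replace the trace by an average over a few random states, propagated in real or imaginary time [1,2]. Its usefulness depends on how the statistical error changes with $D$.

Hams and De Raedt [2] calculated the variance of this estimate exactly. Their relative error is essentially $(SD)^{-1/2}$, where $S$ is the number of states, multiplied by the relative spread of the eigenvalues. For three solvable spin models they found that the errors on the energy and specific heat generally decrease with system size. However, the spread of the eigenvalues of $e^{-\beta H}$ may itself grow as a power of $D$, and it is not known before the calculation is done.

Other analyses also express the error through thermodynamic functions of the model, such as an effective number of occupied levels [3,4]. Sugiura and Shimizu [5] showed that the error is exponentially small in the system size if the entropy density is positive. Model-independent lower bounds on the number of low-lying levels of $k$-body Hamiltonians were obtained by Buhrman et al. [6] and, by depolarizing the ground state, by Gharibian et al. [7]. Such counts bound the Boltzmann weight of the ground state and hence the error. Already for independent spins, this route loses a factor of two in the exponent at low temperature.

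A second question is whether other initial states would do better. Random-phase vectors were advocated in Ref. [8], and lower bounds are known for estimating the trace of a general positive matrix [9,10]. The hard matrices in those proofs are not required to be Boltzmann operators of spins with bounded interactions.

In this paper we answer both questions for spin-1/2 systems with a bounded interaction strength per spin. We find the exact worst case of the error formula of Ref. [2]. We then show that no linear, model-independent sampling method of subexponential size has a better exponent. One ingredient is an entropy inequality whose symmetric form was posed as a problem by Beigi [11]. That form follows from the quantum Mrs. Gerber's lemma recently proved by Beigi and Mehrabi [12].

In Section II we derive the worst-case error on the partition function. Section III gives the lower bounds for other sampling methods. The energy and specific heat are analyzed in Section IV. Section V treats models with pair interactions, including those of Ref. [2], and Section VI contains our conclusions. The longer proofs are in two appendices.

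## II. Theory

Let $H$ be a Hermitian matrix acting on $L$ spins 1/2, so that $D=2^L$. For $\beta>0$ we write
$$
Z(\beta)=\operatorname{Tr}e^{-\beta H},\qquad \rho_\beta=\frac{e^{-\beta H}}{Z(\beta)},\qquad Y=\operatorname{Tr}\rho_\beta^2=\frac{Z(2\beta)}{Z(\beta)^2}.
$$
We denote the operator norm by $\|\cdot\|$, the Euclidean (Hilbert–Schmidt) norm by $\|\cdot\|_2$, and expectation values by $\mathbb E$.

The random-state method draws $S$ independent vectors $\psi_p$ uniformly from the complex unit sphere. It estimates $\operatorname{Tr}A$ by $\operatorname{Tr}QA$, where
$$
Q=\frac DS\sum_{p=1}^S|\psi_p\rangle\langle\psi_p| . \tag{1}
$$
We study the statistical error only, and so take the propagation of the states to be exact. According to Ref. [2],
$$
\mathbb E\,|\operatorname{Tr}QA-\operatorname{Tr}A|^2=\frac{D\operatorname{Tr}A^\dagger A-|\operatorname{Tr}A|^2}{S(D+1)} . \tag{2}
$$
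The relative root-mean-square error $e_Z$ on the partition function is therefore given by
$$
e_Z^2=\frac{DY-1}{S(D+1)} . \tag{3}
$$

Sparseness of $H$ alone does not make this error small. The diagonal matrix $H=-L\,|{\uparrow\cdots\uparrow}\rangle\langle{\uparrow\cdots\uparrow}|$ has $Y\to1$ as $L\to\infty$ for every $\beta>\ln2$. We need a measure of how strongly each spin is coupled. Put
$$
\mathcal T_iX=\frac14\Big(X+\sum_{\alpha=x,y,z}\sigma_i^\alpha X\sigma_i^\alpha\Big)=\frac{1_i}{2}\otimes\operatorname{Tr}_iX,\qquad V_i=H-\mathcal T_iH,\qquad a_i=\|V_i\| .
$$
If $H$ is expanded in Pauli strings (tensor products of Pauli and unit matrices), $V_i$ is the sum of the terms that involve spin $i$. Nothing is assumed about the lattice, the range of the interactions, or the number of spins in a term. The simplest model with given $a_i$ consists of independent spins,
$$
H=-\sum_{i=1}^La_i\,\vec n_i\cdot\vec\sigma_i ,\qquad |\vec n_i|=1. \tag{4}
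$$
Let $\mathcal S(\rho)=-\operatorname{Tr}\rho\ln\rho$, and let $s(x)=\ln(2\cosh x)-x\tanh x$ be the entropy of one spin in a field.

**Theorem 1.** *For every $L$, $H$, $\beta>0$ and $S$,*
$$
\mathcal S(\rho_\beta)\ge\sum_{i=1}^Ls(\beta a_i), \tag{5}
$$
$$
Y\le\prod_{i=1}^L\frac{1+\tanh^2\beta a_i}{2},\qquad
e_Z^2\le\frac{\prod_{i=1}^L(1+\tanh^2\beta a_i)-1}{S(D+1)} . \tag{6}
$$
*For the model (4) all three are equalities.*

For classical spins, (5) follows by conditioning each spin on all the others. That argument fails for quantum spins, because the conditional entropy of an entangled spin can be negative. We use instead the quantities
$$
y_i(\rho)=\operatorname{Tr}[(\rho-\mathcal T_i\rho)\ln\rho]
$$
and the function $\Phi$ on $[0,\infty)$ defined by $\Phi(x\tanh x)=s(x)$. Its derivative at the point $x\tanh x$ is $-[1+\sinh(2x)/(2x)]^{-1}$, so $\Phi$ is decreasing and convex.

In Appendix A we prove that every positive definite density matrix satisfies
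$$
\mathcal S(\rho)\ge\sum_{i=1}^L\Phi\big(y_i(\rho)\big), \tag{7}
$$
and that in thermal equilibrium
$$
y_i(\rho_\beta)=-\beta\operatorname{Tr}\rho_\beta V_i\le\beta a_i\tanh\beta a_i . \tag{8}
$$
Since $\Phi$ decreases, (7) and (8) give (5). Next, the derivative of $b^{-1}\ln Z(b)$ is $-\mathcal S(\rho_b)/b^2$. Hence
$$
-\ln Y=2\beta\int_\beta^{2\beta}\mathcal S(\rho_b)\,\frac{db}{b^2}. \tag{9}
$$
By (5), the integrand is at least that of the model (4), for which $Y$ equals the product in (6). Together with (3) this proves Theorem 1.

From now on $\mathcal H(L,a)$ is the set of Hamiltonians with $a_i\le a$ for all $i$, where $a>0$. We put $t=\tanh\beta a$ and
$$
\eta=\sqrt{\frac{(1+t^2)^L}{SD}}=\frac{D^{-\gamma}}{\sqrt S},\qquad \gamma=\frac12\log_2\Big(1+\frac1{\cosh2\beta a}\Big). \tag{10}
$$
By Theorem 1 the largest value of $e_Z$ on $\mathcal H(L,a)$ is at most $\eta$. Its ratio to $\eta$ tends to one as $L\to\infty$.

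Thus the error decreases as a power of $D$ at every nonzero temperature, for every model in the class. The guaranteed power reaches $1/2$ only at infinite temperature. For $\beta a=0.5$, $1$ and $2$ we have $\gamma\approx0.36$, $0.17$ and $0.026$, and $\gamma\sim e^{-2\beta a}/\ln2$ at low temperature.

## III. Other Sampling Methods

We define a *sampling method of size $S$* to be any random $D\times D$ matrix $Q$ of rank at most $S$, used to estimate $Z$ by $\operatorname{Tr}Qe^{-\beta H}$. The distribution of $Q$ may depend on $L$, $S$, $\beta$ and $a$, but not otherwise on $H$.

This definition covers every estimate of the form $\sum_{p=1}^S w_p\langle\phi_p|e^{-\beta H}|\psi_p\rangle$ with model-independent vectors and weights. The vectors may be correlated or deterministic, the weights may be complex, and the estimate may be biased. The best achievable worst-case error $e_*$ is given by
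$$
e_*^2=\inf_Q\ \sup_{H\in\mathcal H(L,a)}\ \mathbb E\,|\operatorname{Tr}Q\rho_\beta-1|^2 . \tag{11}
$$

**Theorem 2.** *Fix $\beta,a>0$, and let $L\to\infty$ with $\ln S=o(L)$.*

*(a) If $\cosh2\beta a>4$, then $e_*/\eta\to1$. This remains true if the supremum in (11) is restricted to the models (4) with $a_i=a$.*

*(b) For every value of $\beta a$ and all sufficiently large $L$,*
$$
\frac{\eta}{11L^2}\le e_*\le\eta .
$$
*This remains true if the supremum is restricted to sums of at most $6L$ Pauli strings, which are sparse matrices.*

The upper bounds follow from Theorem 1, and the lower bounds are proved in Appendix B. The exponent $\gamma$ is therefore optimal at every temperature. For $\beta a>1.032$ the uniform distribution on the sphere also has the optimal leading constant.

For the random-number generators considered in Ref. [2] there is an exact statement, valid for all $L$, $S$ and $\beta$. Keep the form (1), with independent normalized vectors. Let their common distribution be even in each of the $2D$ real components and invariant under permutations of these components. Put $\kappa=D^2\,\mathbb E|c|^4$, where $c$ is one complex component. By Appendix A of Ref. [2], $S$ times the variance is then
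$$
\frac{D-\kappa}{D-1}\operatorname{Tr}A^\dagger A+\frac{1-\kappa}{D-1}|\operatorname{Tr}A|^2+\frac{(D+1)\kappa-2D}{D-1}\sum_n|A_{nn}|^2 .
$$
We apply this to $A=\rho_\beta$ for the model (4), in the $\sigma^z$ basis. With all fields along $x$ we have $A_{nn}=1/D$, and with all fields along $z$ the matrix $A$ is diagonal. The two variances are
$$
\frac{D-\kappa}{D-1}\,\frac{Y-1/D}{S}\qquad\text{and}\qquad\frac{D(\kappa-1)}{D-1}\,\frac{Y-1/D}{S}.
$$
Their average with weights $D/(D+1)$ and $1/(D+1)$ equals (3) for every $\kappa$. Hence none of these generators has a worst case below (6).

## IV. Error Analysis

We return to the method (1) and consider the energy $E$ and specific heat $C$. For a real function $f$ on the spectrum of $H$, write
$$
[f]=\frac{\operatorname{Tr}Q\rho_\beta f(H)}{\operatorname{Tr}Q\rho_\beta}.
$$
With $\epsilon$ the energy variable, the estimates of Ref. [2] are $\overline E=[\epsilon]$ and $\overline C=\beta^2([\epsilon^2]-[\epsilon]^2)$. Let $\delta E$ and $\delta C$ be their root-mean-square deviations from $E$ and $C$, bias included.

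**Theorem 3.** *For every $H\in\mathcal H(L,a)$ and every $S\ge1$,*
$$
\delta E\le4aL\,\eta,\qquad\delta C\le16(\beta aL)^2\,\eta .
$$
*There are $c>0$ and $L_0$, depending only on $\beta$ and $a$, such that the model (4) with $a_i=a$ has $\delta E\ge cL\eta$ and $\delta C\ge cL^2\eta$ for all $L\ge L_0$ and all $S$.*

To prove this, note that the maps $\mathcal T_i$ do not increase the norm and that
$$
H-D^{-1}\operatorname{Tr}H=\sum_{i=1}^L\mathcal T_1\cdots\mathcal T_{i-1}V_i . \tag{12}
$$
The spectrum of $H$ therefore has width at most $w=2aL$.

Put $\xi_f=\operatorname{Tr}(Q-1)\rho_\beta f(H)$, and write $\xi$ for the case $f=1$. By (2) and (6), $\mathbb E\xi_f^2\le\eta^2\max f^2$. If $\operatorname{Tr}\rho_\beta f(H)=0$, then
$$
\xi_f=(1+\xi)[f]. \tag{13}
$$
Since $[f]$ is an average of $f$ with nonnegative weights, (13) gives $|[f]|\le|\xi_f|+|\xi|\max|f|$. The root mean square of $[f]$ is thus at most $2\eta\max|f|$.

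We apply this to $f_1=\epsilon-E$ and $f_2=(\epsilon-E)^2-C/\beta^2$. Both have zero thermal average, and they are bounded by $w$ and $w^2$. The upper bounds follow from
$$
\overline E-E=[f_1],\qquad \overline C-C=\beta^2\big([f_2]-[f_1]^2\big),\qquad [f_1]^2\le w\,|[f_1]| .
$$

For the lower bounds take independent spins, and put $d=\tanh2\beta a-\tanh\beta a>0$. In the state $\rho_{2\beta}$ the mean of $f_1$ is $-aLd$, and the mean of $f_2$ is at least $(aLd)^2-a^2L$. Since $\rho_\beta^2=Y\rho_{2\beta}$ and $Y=S\eta^2$, Eq. (2) gives, for large $L$ and some $c_1>0$,
$$
\mathbb E\xi_{f_k}^2=\frac{D}{D+1}\,\eta^2\operatorname{Tr}\rho_{2\beta}f_k(H)^2\ge(c_1L^k\eta)^2,\qquad k=1,2 .
$$

Each $\xi_{f_k}$ is a linear form in the squared moduli of the components of the $\psi_p$ in an eigenbasis of $H$. These numbers are uniformly distributed on a product of simplices. By Borell's lemma [13], any linear form $\ell$ on a convex body with the uniform distribution satisfies $\mathbb E|\ell|\ge c_0(\mathbb E\ell^2)^{1/2}$, with a universal $c_0>0$. Using (13), $\mathbb E(1+\xi)^2\le2$ and the Cauchy–Schwarz inequality, we obtain
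$$
c_0c_1L\eta\le\mathbb E|\xi_{f_1}|\le\sqrt2\,\delta E,
$$
$$
c_0c_1L^2\eta\le\mathbb E|\xi_{f_2}|=\mathbb E\,\Big|(1+\xi)\frac{\overline C-C}{\beta^2}+\xi_{f_1}[f_1]\Big|\le\frac{\sqrt2\,\delta C}{\beta^2}+2w^2\eta^2 .
$$
The last term is negligible for large $L$, because $\eta\le D^{-\gamma}$. This completes the proof.

## V. Spin-1/2 Models with Pair Interactions

### A. Exactly solvable models

The three models of Ref. [2] are covered by Theorems 1 and 3. Diagonalizing $V_i$ shows that one may take

- $a=2\sqrt2\,|J|$ for the XY chain in zero field,
- $a=\sqrt{4J^2+h^2}$ for the Ising chain in a transverse field $h$,
- $a=|J|(L+1)/L$ for the mean-field model $H=-(J/L)\sum_{i>j}\vec\sigma_i\cdot\vec\sigma_j$.

### B. Unbounded couplings

In a spin glass with infinite-range interactions the $a_i$ grow with $L$. For pair interactions it suffices that the ground-state energy $E_0$ be extensive.

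**Theorem 4.** *Let $H=H_1+H_2$, where $H_k$ is a real combination of Pauli strings acting on exactly $k$ spins. If $E_0\ge-\mu L$ with $\mu>0$, then*
$$
e_Z^2\le\frac{Y}{S}\le\frac{e^{-L\Gamma}}{S},\qquad\Gamma=2\beta\int_\beta^{2\beta}\Phi(2b\mu)\frac{db}{b^2}>0 .
$$
*For the mean-field model with $J=2\mu$, the ratio of $\lim_{L\to\infty}(-L^{-1}\ln Y)$ to $\Gamma$ tends to one as $\beta\to\infty$.*

Indeed, time reversal maps $H$ to $H_2-H_1$, so these two matrices have the same spectrum. Therefore
$$
\sum_iV_i=H_1+2H_2=\tfrac32H+\tfrac12(H_2-H_1)\ge2E_0 .
$$
The identity in (8) gives $\sum_iy_i(\rho_b)\le2b\mu L$. By (7) and the convexity and monotonicity of $\Phi$, we have $\mathcal S(\rho_b)\ge L\Phi(2b\mu)$. The bound now follows from (9).

As $y\to\infty$ we have $\Phi(y)/s(y)\to1$. With $s$ in place of $\Phi$, the expression for $\Gamma$ is (9) for one spin in a field $2\mu$. Hence $\Gamma\sim\ln(1+1/\cosh4\beta\mu)\sim2e^{-4\beta\mu}$.

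The mean-field model has $E_0=-J(L-1)/2$. Its levels of total spin $l$ have energy $-2Jl(l+1)/L+3J/2$, and their number is $\binom{L}{L/2-l}$ up to a polynomial factor [2]. Putting $l=L(1/2-p)$ gives
$$
\lim_{L\to\infty}\frac{\ln Z}{L}=\frac{\beta J}2+\max_{0\le p\le1/2}\big\{-p\ln p-(1-p)\ln(1-p)-2\beta Jp(1-p)\big\}.
$$
The expression in braces is positive only if $p<e^{1-\beta J}$. In that range $2\beta J(1-p)=2\beta J-o(1)$ as $\beta\to\infty$, so the maximum is $(1+o(1))e^{-2\beta J}$. Thus $\lim(-L^{-1}\ln Y)\sim2e^{-2\beta J}$, as claimed.

At low temperature the mean-field test case of Ref. [2] therefore has asymptotically the slowest error decay of all pair Hamiltonians with the same ground-state energy per spin.

### C. High temperature

The proof of Theorem 2(b) uses weak many-spin terms. They cannot be dispensed with, as the following example shows.

A uniformly random stabilizer state has a nonzero expectation value for a given nontrivial Pauli string with probability $1/(D+1)$. Fewer than $D$ strings act on at most $L/10$ spins. Hence there is a state $\psi$ in which all such nontrivial strings have expectation value zero. This is the Gilbert–Varshamov argument for quantum codes [14].

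For a traceless pair Hamiltonian in $\mathcal H(L,a)$ it follows that $\langle\psi|H^m|\psi\rangle=D^{-1}\operatorname{Tr}H^m$ for $m\le L/20$. Moreover $Z\ge D$ by convexity, and $\|H\|\le aL$ by (12). If $20e\beta a\le1/2$, then
$$
\Big|\frac{D\langle\psi|e^{-\beta H}|\psi\rangle}{Z}-1\Big|\le2\sum_{m>L/20}\frac{(\beta aL)^m}{m!}\le4\,(20e\beta a)^{L/20}.
$$
For sufficiently small $\beta a$ this is at most $4/D$. For pair Hamiltonians, one suitably chosen state therefore has an exponentially smaller worst-case error than one random state at very high temperature. By Theorem 2(a), this advantage disappears when $\cosh2\beta a>4$.

## VI. Conclusions

The decrease of the statistical error with matrix size observed by Hams and De Raedt holds for all spin-1/2 Hamiltonians with a bounded interaction strength per spin, at every nonzero temperature. Independent spins are the exact worst case for the partition function. They are also the worst case, up to constants, for the energy and specific heat.

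No model-independent linear sampling method of subexponential size improves the exponent $\gamma$ on this class. Methods that adapt the states to $H$, such as importance sampling or deflation [10], and nonlinear estimates are not covered by this lower bound.

Two questions remain open when $\cosh2\beta a\le4$. One is whether the factor of order $L^2$ in Theorem 2(b) can be removed. The other is the optimal exponent when only pair interactions are allowed.

## Appendix A: Entropy Calculation

In this appendix we prove (7) and (8). The symmetric consequence $\mathcal S\ge L\Phi(L^{-1}\sum_iy_i)$ of (7) is the infinitesimal form of Corollary 28 of Ref. [12], and it suffices when all $a_i$ are equal. We give a direct proof of the site-by-site form. It uses King's device of choosing an axis along which a spin is unpolarized [15], together with Frenkel's integral formula [16] (see also Ref. [17]).

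Let $R(\rho\|\omega)=\operatorname{Tr}\rho(\ln\rho-\ln\omega)$ be the relative entropy. It is nonnegative and does not increase under quantum channels [18]. Write $X=X_+-X_-$ for the decomposition of a Hermitian matrix into positive and negative parts. Frenkel's formula states that, for positive definite matrices $\rho$ and $\omega$,
$$
R(\rho\|\omega)=\operatorname{Tr}(\rho-\omega)+\int_{-\infty}^{\infty}\frac{\operatorname{Tr}\big((1-r)\rho+r\omega\big)_-}{|r|(r-1)^2}\,dr . \tag{A1}
$$

**A two-state inequality.** Let $\rho$ be a positive definite density matrix and $\sigma$ a Hermitian unitary matrix. Put $M=(\rho+\sigma\rho\sigma)/2$ and $W=(\rho-\sigma\rho\sigma)/2$. We first show that
$$
\ln2-R(\rho\|M)\ge\Phi\big(\tfrac12R(\sigma\rho\sigma\|\rho)\big). \tag{A2}
$$

The function $g(u)=\operatorname{Tr}(W-uM)_+$ is convex. Since $M\pm W$ are positive definite, there is $u_0<1$ such that $g(u)=0$ for $u\ge u_0$ and $g(u)=-u$ for $u\le-u_0$. Thus $g''$ is the probability distribution of a random variable $U\in[-u_0,u_0]$, and $g(u)=\mathbb E(U-u)_+$.

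Conjugation by $\sigma$ fixes $M$ and changes the sign of $W$. This gives $g(u)=g(-u)-u$, so $U$ is symmetric. Scaling and symmetry then yield
$$
\operatorname{Tr}(bM+b'W)_\pm=\mathbb E(b+b'U)_\pm\qquad\text{for all real }b,b'.
$$
We apply (A1) once to matrices and once to positive numbers. Using $\mathbb EU=0$, we find for $\lambda,\lambda'\in[-1,1]$
$$
R(M+\lambda W\|M+\lambda'W)=\mathbb E\Big[(1+\lambda U)\ln\frac{1+\lambda U}{1+\lambda'U}\Big].
$$
Write $|U|=\tanh x$. By the symmetry of $U$, the choices $(\lambda,\lambda')=(1,0)$ and $(-1,1)$ give
$$
R(\rho\|M)=\ln2-\mathbb E\,s(x),\qquad R(\sigma\rho\sigma\|\rho)=2\,\mathbb E(x\tanh x).
$$
Since $s(x)=\Phi(x\tanh x)$ and $\Phi$ is convex, Jensen's inequality proves (A2).

**Proof of (7).** We use induction on $L$, the case $L=0$ being trivial. From the definition of $\mathcal T_i$,
$$
y_i(\rho)=\frac14\sum_{\alpha=x,y,z}R(\sigma_i^\alpha\rho\sigma_i^\alpha\|\rho), \tag{A3}
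$$
for any choice of orthogonal axes at site $i$.

At site 1 choose the axes so that $\operatorname{Tr}\rho\sigma_1^x=\operatorname{Tr}\rho\sigma_1^y=0$. The three terms in (A3) are nonnegative. Hence one of $\sigma_1^x$ and $\sigma_1^y$, which we call $\sigma$, satisfies $R(\sigma\rho\sigma\|\rho)\le2y_1(\rho)$.

Let $|\pm\rangle$ be the eigenstates of $\sigma$ at site 1. Both have probability $1/2$, so
$$
M=\tfrac12|+\rangle\langle+|\otimes\rho_++\tfrac12|-\rangle\langle-|\otimes\rho_- ,
$$
where $\rho_\pm$ are positive definite density matrices of the other $L-1$ spins. Since $\ln M$ commutes with $\sigma$, we have $R(\rho\|M)=\mathcal S(M)-\mathcal S(\rho)$. By (A2),
$$
\mathcal S(\rho)=\ln2-R(\rho\|M)+\frac{\mathcal S(\rho_+)+\mathcal S(\rho_-)}2\ \ge\ \Phi\big(y_1(\rho)\big)+\frac{\mathcal S(\rho_+)+\mathcal S(\rho_-)}2 .
$$

For $j\ge2$ the channel $X\mapsto(X+\sigma X\sigma)/2$ commutes with conjugation by $\sigma_j^\alpha$. Equation (A3) and the monotonicity of $R$ give
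$$
y_j(\rho)\ge y_j(M)=\tfrac12\big[y_j(\rho_+)+y_j(\rho_-)\big].
$$
The induction hypothesis, with the convexity and monotonicity of $\Phi$, now shows that
$$
\frac{\mathcal S(\rho_+)+\mathcal S(\rho_-)}2\ge\sum_{j\ge2}\frac{\Phi(y_j(\rho_+))+\Phi(y_j(\rho_-))}2\ge\sum_{j\ge2}\Phi\big(y_j(\rho)\big).
$$
This proves (7).

**Proof of (8).** The identity follows from $\ln\rho_\beta=-\beta H-\ln Z$ and $\operatorname{Tr}(\mathcal T_i\rho_\beta)H=\operatorname{Tr}\rho_\beta\mathcal T_iH$. For the inequality put
$$
F(\lambda)=\operatorname{Tr}e^{B},\qquad B=-\beta\,\mathcal T_iH-\lambda V_i .
$$
The matrix $\mathcal T_iH$ acts trivially on spin $i$ and $\operatorname{Tr}_iV_i=0$, so $F'(0)=0$. Duhamel's formula and Hölder's inequality for traces give
$$
F''(\lambda)=\int_0^1\operatorname{Tr}\big(V_ie^{rB}V_ie^{(1-r)B}\big)\,dr\le a_i^2F(\lambda).
$$
The function $F'\cosh a_i\lambda-a_iF\sinh a_i\lambda$ vanishes at $\lambda=0$. Its derivative is $(F''-a_i^2F)\cosh a_i\lambda\le0$. Evaluating it at $\lambda=\beta$ gives
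$$
-\operatorname{Tr}\rho_\beta V_i=\frac{F'(\beta)}{F(\beta)}\le a_i\tanh\beta a_i .
$$

## Appendix B: Lower Bounds

Here we prove the lower bounds of Theorem 2. Fix a sampling method, and let $e_Q^2$ be the supremum in (11). We bound it from below by averaging over Hamiltonians.

Let $P$ run over the $4^L$ Pauli strings, and let $|P|$ be the number of spins on which $P$ acts. Let $\Lambda$ be a random set that contains each site independently with probability $z$, and put $k=|\Lambda|$. A string $P$ is supported in $\Lambda$ with probability $z^{|P|}$. For every matrix $X$, orthogonality of the strings gives
$$
\sum_{\operatorname{supp}P\subseteq\Lambda}|\operatorname{Tr}PX|^2=2^k\,\|\operatorname{Tr}_{\Lambda^c}X\|_2^2 . \tag{B1}
$$
This relation, and its combination with a rank bound, come from the theory of quantum weight enumerators and error detection [19,20]. We will also use $|\operatorname{Tr}X|^2\le\operatorname{rank}(X)\|X\|_2^2$.

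**Proof of (a).** Take the model (4) with $a_i=a$ and independent, uniformly distributed directions $\vec n_i$. Its equilibrium state is
$$
\rho=\frac1D\bigotimes_{i=1}^L(1+t\,\vec n_i\cdot\vec\sigma_i).
$$
Denote the average over the directions by $\langle\cdot\rangle_n$. The Pauli coefficients of $D\rho$ are orthogonal under this average and have mean squares $z^{|P|}$, where $z=t^2/3$. Put $q_P=D^{-1}\operatorname{Tr}PQ$ and $q=D^{-1}\operatorname{Tr}Q$. Then
$$
\big\langle|\operatorname{Tr}Q\rho-1|^2\big\rangle_n=|q-1|^2+\sum_{P\ne1}z^{|P|}|q_P|^2 . \tag{B2}
$$

The partial trace $\operatorname{Tr}_{\Lambda^c}Q$ is a sum of $2^{L-k}$ matrices of rank at most $S$, and its trace is $Dq$. By (B1), and since the left-hand side below is nonnegative,
$$
\sum_{P\ne1,\ \operatorname{supp}P\subseteq\Lambda}|q_P|^2\ge|q|^2\Big(\frac{4^k}{SD}-1\Big)_+ .
$$
Averaging over $\Lambda$ shows that, for every realization of $Q$, (B2) is at least
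$$
|q-1|^2+G|q|^2\ge\frac G{1+G},\qquad G=\sum_{k=0}^L\binom Lkz^k(1-z)^{L-k}\Big(\frac{4^k}{SD}-1\Big)_+ .
$$
Hence $e_Q^2\ge G/(1+G)$.

With $p=4z/(1+3z)$ we can rewrite $G$ as
$$
G=\eta^2\sum_{k=0}^L\binom Lkp^k(1-p)^{L-k}\big(1-S\,2^{L-2k}\big)_+ .
$$
The condition $\cosh2\beta a>4$ is equivalent to $t^2>3/5$, that is, to $p>1/2$. By the law of large numbers and $\ln S=o(L)$, the last sum tends to one. Since $\eta\to0$, we obtain $e_Q^2\ge(1-o(1))\eta^2$, uniformly over all sampling methods.

**Proof of (b).** We weaken the fields slightly and rotate the Hamiltonian through a small angle. For $L\ge2$ put
$$
\theta=L^{-2},\qquad a'=\frac{a}{1+4/L},\qquad t'=\tanh\beta a'.
$$
Let $H_0$ be the model (4) with $a_i=a'$ and random directions, and let $\rho$ now be its equilibrium state. For a Pauli string $P$ define
$$
H^{\pm}=e^{\pm i\theta P}H_0\,e^{\mp i\theta P}.
$$
Each $H^\pm$ is a sum of at most $6L$ strings. Moreover $\|H^\pm-H_0\|\le\theta\|[P,H_0]\|\le2a'/L$. Since $\|X-\mathcal T_iX\|\le2\|X\|$, the interaction strengths of $H^\pm$ are at most $a'(1+4/L)=a$. Thus $H^\pm\in\mathcal H(L,a)$.

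The equilibrium states of $H^\pm$ satisfy $\rho^+-\rho^-=i\sin(2\theta)[P,\rho]$. The mean of the two squared errors is at least a quarter of the squared difference of the estimates:
$$
\frac12\sum_\pm|\operatorname{Tr}Q\rho^\pm-1|^2\ge\frac{\sin^22\theta}{4}\,\big|\operatorname{Tr}P[\rho,Q]\big|^2 .
$$
We average uniformly over $P$, using (B1) with $\Lambda$ the set of all sites, and then over the directions and $Q$. This gives
$$
e_Q^2\ge\frac{\sin^22\theta}{4D}\,\mathbb E\,\big\langle\|[\rho,Q]\|_2^2\big\rangle_n . \tag{B3}
$$

It remains to show that a matrix of low rank cannot nearly commute with $\rho$ on average. Let $\Pi$ be the projector onto the range of $Q$. Since $(1-\Pi)[\rho,Q]=(1-\Pi)\rho Q$,
$$
\|[\rho,Q]\|_2^2\ge\|\rho Q\|_2^2-\|\Pi\rho Q\|_2^2 . \tag{B4}
$$
The matrix $\langle\rho^2\rangle_n$ is $D^{-2}(1+t'^2)^L$ times the unit matrix. The first term in (B4) therefore has average $D^{-2}(1+t'^2)^L\|Q\|_2^2$.

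For the second term let $\phi$ and $\psi$ be unit vectors. Every partial trace of $|\psi\rangle\langle\phi|$ has trace norm at most one, and hence Euclidean norm at most one. Averaging (B1) over $\Lambda$ with $z=t'^2/3$ gives
$$
\big\langle|\langle\phi|\rho|\psi\rangle|^2\big\rangle_n=\frac1{D^2}\sum_Pz^{|P|}|\langle\phi|P|\psi\rangle|^2\le\frac{(1+t'^2/3)^L}{D^2}.
$$
Let $\lambda_j$ be the nonzero singular values of $Q$, of which there are at most $S$, and let $\phi_j$ be the corresponding left singular vectors. Then $\|\Pi\rho Q\|_2^2=\sum_{i,j}\lambda_j^2|\langle\phi_i|\rho|\phi_j\rangle|^2$. Its average is at most $SD^{-2}(1+t'^2/3)^L\|Q\|_2^2$.

Since $t'\to t>0$ and $\ln S=o(L)$, for large $L$ the average of the second term in (B4) is at most half that of the first. Using $\|Q\|_2^2\ge D^2|q|^2/S$ in (B3), we find
$$
e_Q^2\ge\frac{\sin^22\theta}{8}\,\frac{(1+t'^2)^L}{SD}\,\mathbb E|q|^2 . \tag{B5}
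$$

If $e_Q\ge1/2$ there is nothing to prove, because $\eta\le1$. Otherwise (B2) gives $\mathbb E|q-1|^2\le e_Q^2<1/4$, and hence $\mathbb E|q|^2\ge1/4$. Next,
$$
x\frac{d}{dx}\ln(1+\tanh^2x)\le\frac{x}{\cosh^2x}\le\frac12 ,
$$
so $(1+t'^2)^L\ge(1+4/L)^{-L/2}(1+t^2)^L\ge e^{-2}(1+t^2)^L$. Finally, $\sin^22\theta\ge2L^{-4}$. Substitution into (B5) yields
$$
e_Q\ge\frac{\eta}{4eL^2}\ge\frac{\eta}{11L^2},
$$
which completes the proof of Theorem 2.
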